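\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\x}{\mathbf x}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{\bf Estimating HANK with a Few Cross-Sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show that a large cross-section can replace a long time series in the estimation of heterogeneous-agent models. Households face Gaussian AR(1) log productivity, employment risk and a borrowing limit, and their primitives are known. In the linearized model, unless utility is logarithmic, one cross-section of consumption determines the expected path of every aggregate input at every horizon. No low-rank approximation is needed. With $r$ aggregate shocks, $r+1$ consecutive cross-sections consistently estimate the impulse responses up to a change of basis of the shocks, and $r$ cross-sections do not. Structural parameters that a long sample identifies with the shock covariance unrestricted are estimated at rate $\sqrt M$ in the number of households, under the usual rank condition. By contrast, $T$ cross-sections carry only $O(T+\log M)$ information about the scale of the shocks. Without linearization, when aggregate shocks take finitely many values and move current prices, a single cross-section determines the whole event tree and its probabilities up to a change of units.
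\end{abstract}

\section{Introduction}

Micro datasets have many households and few dates, and business-cycle models are about dynamics. Anyone who estimates such a model with micro data must therefore ask whether the number of households $M$ can do the work of the number of periods $T$.

Iao and Selvakumar (2024), henceforth IS, build an estimator on the premise that it can. They treat the cross-section of consumption at given individual states as a high-dimensional time series. They show that, in a factor model with finitely many factors and loadings of full rank, its likelihood approaches that of a first-order VAR as $M\to\infty$. This leaves the premise open. Finite rank and full-rank loadings are assumed, and a good approximation to a likelihood does not imply that anything can be estimated consistently when $T$ is fixed.

This paper settles the question for the standard one-asset household block, starting from its primitives. There are four results.

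\begin{enumerate}
\item The sequence-space Jacobian that maps the expected path of aggregate inputs into the cross-section of consumption is injective, unless utility is logarithmic (Theorem \ref{thm:inj}). The cross-section thus follows an exact first-order VAR, whatever the dimension of the aggregate state.
\item With $r$ shocks, $r+1$ cross-sections recover the impulse responses of these inputs at all horizons, up to an $r\times r$ matrix. The number $r+1$ is sharp. More households add little information about the scale of the shocks (Theorem \ref{thm:np}).
\item An explicit estimator recovers structural parameters and realized shocks at rate $\sqrt M$ with $T$ fixed (Theorem \ref{thm:rootM}). This also provides the filter for aggregate shocks that IS pose as an open problem.
\item In the nonlinear model with finite-state aggregate risk, one cross-section identifies the probability law of all future aggregates, up to a change of units that we characterize exactly (Theorem \ref{thm:tree}).
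\end{enumerate}

The mechanism combines persistent income risk with the borrowing limit. By the Euler equation, consumption today measures an average of marginal utility tomorrow. Households with different productivity average with different weights, so the average can be undone. Those who will be constrained tomorrow then reveal tomorrow's prices. Those who will save reveal an average for the day after, and the argument repeats. Comparing two consecutive cross-sections gives the revision of the whole expected path, which is an impulse response.

\paragraph{Existing methods} Auclert et al.\ (2021) estimate sequence-space models from time series, and Liu and Plagborg-M{\o}ller (2023) give a full-information likelihood for macro and micro data. Hahn, Kuersteiner and Mazzocco (2020) show that cross-sections alone generally fail in models with aggregate shocks, and combine them with a long time series. In reduced-form panels, Ablay, Xu and Wang (2026) find that a larger cross-section can sharpen differences between responses, while their level is estimated at rate $\sqrt T$. Our conclusion differs because we use the household's forward-looking problem. Liu, Plagborg-M{\o}ller and Tan (2026) solve the reverse problem to ours: they estimate the household block from long series of its inputs and outputs and identified shocks.

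That choices reveal expectations is an old idea. It underlies the cross-equation restrictions of Hansen and Sargent (1980), and in Campbell (1987) saving reveals one present value of expected income changes. Kubler and Polemarchakis (2017) identify beliefs from asset demand as prices vary. Andersen, Fusari and Todorov (2015) estimate parametric risk-neutral dynamics from option panels of fixed length, which is the closest statistical precedent. We also borrow completeness arguments (Newey and Powell 2003) and Euler-equation residuals (Hansen and Singleton 1982). The logarithmic exception is a form of the aggregation result of Werning (2015). We know of no earlier result that recovers the entire expected path, or the entire law, of aggregates from one cross-section of an incomplete-markets economy.

\paragraph{Application} The HANK model of IS has three shocks, so the relevant number of quarters is four. Our results also suggest why, in their simulations, the persistence of one shock is estimated about eighteen times more precisely than a direct observer of that shock could manage, while its volatility is not.

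\paragraph{} Section \ref{sec:frame} states the framework and the results for linearized models. Section \ref{sec:ill} applies them to HANK. Section \ref{sec:ext} treats the nonlinear model and discusses limitations, and Section \ref{sec:con} concludes. All proofs are in Appendix \ref{app}.

\section{Estimation framework}\label{sec:frame}

A household has discount factor $\beta$ and constant relative risk aversion $\gamma>0$. Its state is $\omega=(a,z,s)$. Assets $a\ge0$ are measured from the borrowing limit. Log productivity follows $z'=\rho z+\sigma\nu'$ with $\nu'\sim N(0,1)$. The status $s\in\{1,\dots,S\}$ is an independent Markov chain with transition matrix $P$; it can represent employment, a transitory shock, or both. In the steady state the budget is
\[
c+a'=X:=Ra+\ell(z,s),\qquad \ell(z,s)=k+w\eta_se^z,\qquad a'\ge0,
\]
where $R,w>0$, and $k\ge0$ is a transfer net of interest on the largest permitted debt.

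Aggregates enter through a vector $p_t\in\R^K$ of deviations from the steady state. Its first entry $\hat R_t$ is the log deviation of the return. To first order, $p_t$ changes cash on hand by
\[
B(\omega)^\top p_t:=Ra\hat R_t+b(z,s)^\top p_t .
\]

\begin{assumption}\label{ass:hh} The household block satisfies the following.
\begin{enumerate}
\item $0<\rho<1$ and $\sigma>0$. The entries of $P$ are positive, and the $\eta_s$ are positive and distinct.
\item $\beta R<1$ and $\lambda:=(\beta R^{1-\gamma})^{1/\gamma}<1$.
\item $b$ is real analytic in $z$, $|b|\le C(1+|z|)\ell$ for some $C$, and $b_2,\dots,b_K$ are linearly independent functions of $(z,s)$.
\end{enumerate}
\end{assumption}

The third condition allows shocks to after-tax wages, to replacement rates, to income dispersion and, if $k>0$, to transfers. Its independence requirement only removes redundant inputs. The matrix $P$ may be singular.

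Let $c(\omega)$ be the steady-state consumption function, defined as the limit of the finite-horizon ones. Let $a'(\omega)$ be saving, and let $m(\omega)$ be the marginal propensity to consume out of cash on hand, with $m=1$ where $a'=0$. Let $\mu$ be a stationary distribution of $\omega$. Lemmas \ref{lem:c} and \ref{lem:ss} show that these objects exist.

Given a path $x=(p_0,p_1,\dots)$, write $\phi_j(\omega)$ for the deviation of log consumption at date $j$ and state $\omega$. The linearized budget constraint and Euler equation give
\begin{equation}\label{eq:lin}
\phi_j=\frac mc B^\top p_j+D\Big(\phi_{j+1}-\frac{\hat R_{j+1}}\gamma\Big),\qquad
(Dg)(\omega):=(1-m(\omega))\,\beta R\,\E\Big[\frac{c(\omega')^{-\gamma}}{c(\omega)^{-\gamma}}\,g(\omega')\,\Big|\,\omega\Big].
\end{equation}
Set $\J x:=\phi_0$. This is the cross-section of consumption gradients in Proposition 2 of IS, in logs and before any discretization.

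Let $\x_t=(p_t,\E_tp_{t+1},\E_tp_{t+2},\dots)$ be the path that households expect at date $t$. Let $F(p_0,p_1,\dots)=(p_1,p_2,\dots)$, and let $\mathcal X$ be the Hilbert space of square-summable paths.

\begin{assumption}\label{ass:agg}
$\x_t\in\mathcal X$ and $\x_t=F\x_{t-1}+\I\epsilon_t$, where $\epsilon_t\in\R^r$ and $\I:\R^r\to\mathcal X$ has rank $r$.
\end{assumption}

The columns of $\I$ are the general-equilibrium impulse responses of the inputs. Firms, policy and market clearing matter only through $\I$, which is otherwise unrestricted. News shocks and infinite-dimensional aggregate states are allowed.

\begin{assumption}\label{ass:data}
The econometrician knows $r$ and the household block. For $i\le M$ and $t\le T$ she observes $\omega_{it}$ and
\[
y_{it}=(\J\x_t)(\omega_{it})+v_{it}.
\]
The vectors $(\omega_{i1},\dots,\omega_{iT})$ are i.i.d.\ across $i$, and each $\omega_{it}$ has law $\mu$. The $v_{it}$ are i.i.d.\ with mean zero and variance $\sigma_v^2\in(0,\infty)$. States, errors and aggregates are mutually independent.
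\end{assumption}

This includes the design of IS, who draw states from $\mu$ once and hold them fixed. It also allows fresh draws at each date. No aggregate series is observed. Unless stated otherwise, limits are taken as $M\to\infty$ with $T$ fixed, conditional on the aggregates.

\subsection{Recovering expectations from a cross-section}

We first record that the model is approximately low rank, whatever its general-equilibrium closure. IS assume this property, citing a heuristic argument of Bayer, Born and Luetticke (2024).

\begin{proposition}\label{prop:J}
Under Assumption \ref{ass:hh}, for every bounded path, \eqref{eq:lin} has a unique solution with $\sup_{j,\omega}|\phi_j(\omega)|/(1+|z|)<\infty$. Moreover,
\[
(\J x)(\omega)=\sum_{j\ge0}\J_j(\omega)^\top p_j,\qquad |\J_j(\omega)|\le C\lambda^j(1+|z|).
\]
Hence the $(KH+1)$-th singular value of $\J:\mathcal X\to L^2(\mu)$ is $O(\lambda^H)$.
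\end{proposition}

One might infer that the cross-section carries only a few numbers about the future. Our main result is that nothing is lost.

\begin{theorem}\label{thm:inj} Suppose Assumption \ref{ass:hh} holds.
\begin{enumerate}
\item If $\gamma\ne1$ and a bounded path $x$ satisfies $\J x=0$ $\mu$-almost everywhere, then $x=0$.
\item If $\gamma=1$, $b_1=0$ and $b_2=\ell$, then $\J$ has an infinite-dimensional kernel in $\mathcal X$.
\end{enumerate}
\end{theorem}

Part 2 is the textbook case with no borrowing and a proportional income shock. With log utility, higher expected income growth and an equally higher expected return offset each other for every household.

\begin{corollary}\label{cor:var}
Suppose Assumptions \ref{ass:hh} and \ref{ass:agg} hold and $\gamma\neq1$. The error-free cross-section $Y_t=\J\x_t$ satisfies
\[
Y_t=\mathbf BY_{t-1}+\J\I\epsilon_t,\qquad \mathbf B:=\J F\J^{-1}\ \text{ on the range of }\J .
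\]
The linear map $\mathbf B$ depends only on the household block, and $\J\I$ has rank $r$.
\end{corollary}

The first-order VAR of IS is therefore exact. Its innovations span the structural shocks, so the non-invertibility problem of aggregate VARs (Fern\'andez-Villaverde et al.\ 2007) does not arise. Policy rules and shock processes that leave the steady state unchanged do not affect $\mathbf B$. They affect the directions in which the innovations point, and directions can be learned from very few draws.

\subsection{How many cross-sections?}

If $Q$ is an invertible $r\times r$ matrix, then $(\I Q,Q^{-1}\epsilon_t)$ generates the same data as $(\I,\epsilon_t)$. The invariant object is the $r$-dimensional subspace $\spn\I\subset\mathcal X$. It gives the response of every input, at every horizon, to a unit surprise in each of $r$ chosen forecasts whose revisions are linearly independent. With Gaussian shocks, an infinitely long sample adds only the covariance matrix of those $r$ surprises.

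Write $j(\omega)=(\J_0(\omega),\J_1(\omega),\dots)\in\mathcal X$, and define the ridge estimator
\begin{equation}\label{eq:ridge}
\hat\x_t=\arg\min_{x\in\mathcal X}\ \frac1M\sum_{i=1}^M\big(y_{it}-\langle j(\omega_{it}),x\rangle\big)^2+M^{-1/4}\|x\|^2 .
\end{equation}
Say that the shocks are \emph{spanning} if $\epsilon_2,\dots,\epsilon_T$ span $\R^r$. This holds almost surely if $T\ge r+1$ and the shocks have a joint density. Subspaces are compared through their orthogonal projections.

\begin{theorem}\label{thm:np} Suppose Assumptions \ref{ass:hh}--\ref{ass:data} hold and $\gamma\ne1$.
\begin{enumerate}
\item For each $t$, $\|\hat\x_t-\x_t\|\to0$ in probability. If the shocks are spanning, the span of the $r$ leading left singular vectors of $[\hat\x_t-F\hat\x_{t-1}]_{t=2}^T$ converges in probability to $\spn\I$.
\item If $T\le r$, no estimator of $\spn\I$ is consistent for every $\I$, even unconditionally and even if $p_t$ is known to be a stationary Gaussian MA$(r)$ process.
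\item Let the errors be Gaussian, let the shocks be i.i.d.\ $N(0,\tau\Sigma_0)$, and let $\x_t=\sum_{j\geq0}F^j\I\epsilon_{t-j}$ with $\sum_j\|F^j\I\|^2<\infty$. The Fisher information for $\log\tau$ in the unconditional likelihood is at most $C(T+\log M)$, where $C$ does not depend on $M$ or $T$.
\end{enumerate}
\end{theorem}

Households can thus substitute for periods in learning how shocks propagate. They are a poor substitute in learning how large shocks typically are.

\subsection{Estimation strategy}

By Proposition \ref{prop:J}, inverting $\J$ is ill-posed. In a structural model the inversion can be avoided, although the initial expectation $\x_1$ remains an unrestricted infinite-dimensional nuisance parameter. As in IS, let $\theta$ collect parameters that do not affect the steady state. We leave the shock covariance out of $\theta$.

\begin{assumption}\label{ass:id}
$\I=\I(\theta_0)$ with $\theta_0$ interior to a compact set $\Theta\subset\R^d$. The map $\I(\cdot)$ is continuously differentiable and has rank $r$ on $\Theta$. In addition:
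\begin{enumerate}
\item $\spn\I(\theta)=\spn\I(\theta_0)$ only if $\theta=\theta_0$;
\item the directional derivative $\partial_h\I(\theta_0)$ has range in $\spn\I(\theta_0)$ only if $h=0$.
\end{enumerate}
\end{assumption}

The first condition is necessary for identification with \emph{any} number of cross-sections when the shock covariance is unrestricted, since equal spans mean $\I(\theta)=\I(\theta_0)Q$. The second is its first-order version.

Let $\Lambda g\in\R^K$ be the coefficient in the $L^2(\mu)$ regression of $g$ on $B/c$ among households with $a'=0$. Since $D$ vanishes for these households, $\Lambda\J x=p_0$. Define two operators on $L^2(\mu)$, both computed from the steady state:
\[
\D_0g=g-\frac mcB^\top\Lambda g,\qquad \D_1g=D\big(g-(\Lambda g)_1/\gamma\big).
\]
Let $L(p_0,p_1,\dots)=(0,p_0,p_1,\dots)$. We show in the appendix that
\begin{equation}\label{eq:res}
\D_1Y_t-\D_0Y_{t-1}=\J L\,\I\epsilon_t .
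\end{equation}
The left side is the Euler-equation error as a function of the household's state. It does not average to zero across households, which is the classical obstacle to Euler-equation estimation in short panels (Chamberlain 1984). Here it is the signal. It is free of $\x_1$, and by Theorem \ref{thm:inj} it determines $\I\epsilon_t$.

Fix bounded functions $\psi_1,\psi_2,\dots$ whose span is dense in $L^2(\mu)$.

\begin{algorithm}[Estimation from a short sample]\label{alg}\
\begin{enumerate}
\item Choose $n$ and set $\psi=(\psi_1,\dots,\psi_n)^\top$. Compute $\D_0^*\psi$ and $\D_1^*\psi$, where $*$ denotes the adjoint, and the map $\K_nu:=\int\psi\,(\J Lu)\,d\mu$.
\item For $t=2,\dots,T$, compute $\hat q_t=M^{-1}\sum_iq_{it}$, where
\[
q_{it}=(\D_1^*\psi)(\omega_{it})\,y_{it}-(\D_0^*\psi)(\omega_{i,t-1})\,y_{i,t-1}.
\]
\item Choose $(\hat\theta,\hat\epsilon)$ to minimize $\sum_{t=2}^T|\hat q_t-\K_n\I(\theta)e_t|^2$ over $\theta\in\Theta$ and $e_2,\dots,e_T\in\R^r$.
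\end{enumerate}
\end{algorithm}

Only the last step involves $\theta$, and it requires neither simulation nor a Kalman filter.

\begin{theorem}\label{thm:rootM}
Suppose Assumptions \ref{ass:hh}--\ref{ass:id} hold and $\gamma\ne1$. There is an $n_0$, independent of the realized aggregates, such that for every fixed $n\ge n_0$ and all spanning shocks $\epsilon=(\epsilon_2,\dots,\epsilon_T)$,
\[
\sqrt M\begin{pmatrix}\hat\theta-\theta_0\\ \hat\epsilon-\epsilon\end{pmatrix}\ \xrightarrow{d}\ N\big(0,\ (\Phi^\top\Phi)^{-1}\Phi^\top\Omega\,\Phi(\Phi^\top\Phi)^{-1}\big).
\]
Here $\Omega$ is the covariance matrix of $(q_{it})_{t=2}^T$, and $\Phi$ is the Jacobian of $(\theta,e)\mapsto(\K_n\I(\theta)e_t)_{t=2}^T$ at the truth. The matrix $\Phi$ has full column rank. With Gaussian errors, no estimator of $\theta$ has a faster rate locally uniformly.
\end{theorem}

Standard errors follow by inserting the estimates and the sample covariance of the $q_{it}$. Apart from spanning, nothing is assumed about the distribution of the shocks.

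\section{Illustration with a canonical HANK model}\label{sec:ill}

\paragraph{Model} The households of IS have $\gamma=2$, AR(1) productivity with $\rho=0.9923$, and two employment states with $\eta=(1,0.45)$ and positive transition rates. Consumption depends on three inputs: the real return, average after-tax labor income, and an income-dispersion shock $\xi_t$. The last two have exposures $b_2=w\eta_se^z$ and $b_3=(z-\bar z)b_2$, for a constant $\bar z$. These satisfy Assumption \ref{ass:hh}.\footnote{IS allow borrowing. With undiscretized lognormal earnings, that requires a transfer that covers the interest. Assumption \ref{ass:hh} admits a zero limit ($k=0$, $b_1=0$), or a negative limit with a transfer exceeding the interest ($k>0$, $b_1$ constant).} Provided the three shocks have linearly independent responses, four quarters of data identify $\spn\I$.

The span determines the persistence $\rho_\xi$, because the $\xi$-component of each of its elements is a multiple of $(1,\rho_\xi,\rho_\xi^2,\dots)$. Whether it determines the Taylor-rule and Phillips-curve coefficients is Assumption \ref{ass:id}. That is a property of the equilibrium alone, and we have not checked it numerically.

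\paragraph{Comparison with estimation using aggregate data} IS simulate $M=300$ and $T=120$, with $\rho_\xi=0.92$ and $100\sigma_\xi=6.865$. Someone who observed $\xi_t$ without error would have asymptotic standard errors $\sqrt{(1-\rho_\xi^2)/T}$ and $\sigma_\xi/\sqrt{2T}$. The comparison is as follows.
\begin{center}
\begin{tabular}{lcc}\hline
Standard error of & $\rho_\xi$ & $100\sigma_\xi$\\\hline
Observing $\xi_t$ exactly & 0.036 & 0.443\\
Micro data, as reported by IS & 0.002 & 0.485\\\hline
\end{tabular}
\end{center}
Better measurement of the shock cannot produce the first column. Measurement of households' forecasts can. The second column agrees with Theorem \ref{thm:np}(3). The comparison is only suggestive, since the IS estimator is not Algorithm \ref{alg}.

\paragraph{Reduced-form dynamics} Suppose instead that $p_t$ follows a stable VAR with $q$ lags and $r=K$ innovations, and let $\theta$ be its coefficients. The impact block of $\I(\theta)$ is the identity. Equal spans then imply equal impulse responses, and hence equal coefficients. The same argument applies to derivatives, so Assumption \ref{ass:id} holds. All $qK^2$ coefficients are estimated at rate $\sqrt M$ from $K+1$ cross-sections, even if the VAR has more lags than the sample has dates.

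\section{Robustness and extension}\label{sec:ext}

\subsection{Aggregate risk without linearization}

Linearized policies are certainty equivalent, so they reveal only means. Exact policies reveal more.

Let aggregate histories form an infinite tree in which each node $h$ has finitely many children $h'$. Node $h$ carries a return $R_h>0$ and a wage $w_h>0$, so income is $\ell_h=k+w_h\eta_se^z$. A child $h'$ has conditional probability $\pi_{h'}>0$. A transition matrix $P_{h'}$ with positive entries governs the move of $s$ into that node, so employment risk may be cyclical. Productivity $z$ is independent of all this. No Markov structure is imposed: prices may depend on the wealth distribution, as in Krusell and Smith (1998). Let $c_h(a,z,s)$ be the limit of the finite-horizon consumption functions. We keep the conditions on $\rho,\sigma,\eta$ in Assumption \ref{ass:hh}.

\begin{assumption}\label{ass:tree} There is a $\lambda\in(0,1)$ such that, at every node:
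\begin{enumerate}
\item $\beta\sum_{h'}\pi_{h'}R_{h'}^{1-\gamma}\le\lambda^\gamma$ and, if $k>0$, $\beta\sum_{h'}\pi_{h'}R_{h'}\le1$;
\item the numbers $\eta_sw_{h'}/R_{h'}$ are distinct across pairs $(h',s)$.
\end{enumerate}
\end{assumption}

The first condition is impatience. The second excludes finitely many coincidences at each node. In particular, different shocks must lead to different ratios of the wage to the return.

\begin{theorem}\label{thm:tree}
Consider two trees that satisfy Assumption \ref{ass:tree} and share $(\beta,\gamma,\rho,\sigma,\eta,k)$. Mark the second with tildes. Their consumption functions at the root $o$ coincide if and only if $\tilde R_o=R_o$ and there are an isomorphism of the trees and numbers $n_h>0$, with $n_o=1$, such that
\[
\tilde w_h=n_hw_h,\quad k=n_hk,\quad \tilde R_{h'}=\frac{n_{h'}}{n_h}R_{h'},\quad \tilde\pi_{h'}=\Big(\frac{n_{h'}}{n_h}\Big)^{\gamma-1}\pi_{h'},\quad \tilde P_{h'}=P_{h'} .
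\]
In particular, the root consumption function determines the tree, with all its prices and probabilities, in either of two cases: (a) $k>0$; (b) $\gamma\ne1$ and the asset is known to be risk-free, so that siblings share a return.
\end{theorem}

The numbers $n_h$ are a change in the unit of account, which no household can detect. In cases (a) and (b), one cross-section identifies volatilities, tail probabilities and the full joint law of future aggregates as households perceive it.

\subsection{Limits of the results}

As in IS, individual states are observed and the household block is taken as known. The proofs use the continuum of states. On a finite grid $\J$ cannot be injective, and one must check directly the finite-dimensional conditions in Step 2 of the proof of Theorem \ref{thm:rootM}.

Theorem \ref{thm:np}(1) gives no rate, and Theorem \ref{thm:tree} concerns identification only. Algorithm \ref{alg} has the optimal rate, but we do not claim that its variance is minimal. By Proposition \ref{prop:J}, parameters that affect only distant horizons will be estimated imprecisely.

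\section{Conclusion}\label{sec:con}

In the standard incomplete-markets model, the cross-section of consumption records households' expectations at every horizon. As a result, $r+1$ cross-sections identify how $r$ shocks propagate, and structural parameters can be estimated at the cross-sectional rate. In the linearized model, a long sample is needed only for the distribution of the shocks. Two questions remain: whether the results survive when productivity is latent, and what the optimal nonparametric rate is.

\appendix
\section{Proofs}\label{app}

Throughout, $C$ is a finite positive constant that may change from line to line. In Lemma \ref{lem:c} it may depend on the node.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:el}\
\begin{enumerate}
\item Let $g$ be measurable with $|g(z)|\le Ce^{C|z|}$. Then $z\mapsto\E g(\rho z+\sigma\nu')$ is real analytic. If it vanishes identically, then $g=0$ almost everywhere.
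\item For distinct $d_i>0$, the functions $(a+d_i)^{-\gamma}$ and $(a+d_i)^{-\gamma-1}$ are linearly independent on any open interval of positive $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Up to a positive analytic factor, the expectation is the two-sided Laplace transform of $g(u)e^{-u^2/2\sigma^2}$ at $-\rho z/\sigma^2$. This transform is entire. If it vanishes on the real axis, so does the Fourier transform.

(2) In a nontrivial relation, let $d$ be the smallest $d_i$ with a nonzero coefficient. Continue the relation analytically to $a>-d$ and let $a\downarrow-d$. The terms involving $d$ have an unbounded sum and the others are bounded.
\end{proof}

The steady state is a tree with one child per node, so the next lemma covers both models. Write $\bar c_h(X,z,s)$ for consumption as a function of cash on hand $X>k$. The Euler equation with the borrowing limit is
\begin{equation}\label{eq:euler}
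\bar c_h(X,z,s)=\max_{\alpha\ge0}\min\{X-\alpha,\ G_h(\alpha,z,s)\},\qquad
G_h^{-\gamma}=\beta\,\E\big[R_{h'}c_{h'}(\alpha,z',s')^{-\gamma}\mid h,z,s\big].
\end{equation}
As in the endogenous-gridpoint method (Carroll 2006), define
\[
A_h(\alpha,z,s)=\big(\alpha+G_h(\alpha,z,s)-\ell_h(z,s)\big)/R_h .
\]
The concavity in the next lemma is classical (Carroll and Kimball 1996).

\begin{lemma}\label{lem:c} Under Assumption \ref{ass:tree}(1), the finite-horizon consumption functions converge to a solution of \eqref{eq:euler}, and at every node:
\begin{enumerate}
\item $\bar c_h$ is continuous, is concave in $X$ with slopes in $[1-\lambda,1]$, and satisfies $k+(1-\lambda)(X-k)\le\bar c_h\le X$.
\item $G_h$ is continuous, is concave and strictly increasing in $\alpha$, and is real analytic in $z$.
\item The household saves nothing if and only if $a\le A_h(0,z,s)$. It saves $\alpha>0$ if and only if $a=A_h(\alpha,z,s)$.
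\item $A_h(0,z,s)>0$ for all sufficiently low $z$. For each $\alpha$, $e^{-z}A_h(\alpha,z,s)\to-\eta_sw_h/R_h$ as $z\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The finite-horizon functions arise by iterating \eqref{eq:euler} from $\bar c=X$. The iteration is monotone, so they decrease. The map $N(Y)=(\beta\E[R_{h'}Y^{-\gamma}])^{-1/\gamma}$ on positive random variables is a multiple of a power mean of negative order. It is therefore increasing, concave, homogeneous of degree one and superadditive, and $N(Y)\le C\,\E Y$. So the iteration preserves monotonicity and concavity in $X$.

Suppose that the bounds in part 1 hold at the children. By Assumption \ref{ass:tree}(1), $N(R_{h'})\ge1/\lambda$, and $N(k)\geq k$ if $k>0$. Superadditivity gives
\begin{equation}\label{eq:Gb}
k+\frac{1-\lambda}{\lambda}\,\alpha+\frac{e^{\rho z}}C\ \le\ G_h(\alpha,z,s)\ \le\ C(1+\alpha+e^{\rho z}).
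\end{equation}
Choosing $\alpha=\lambda(X-k)$ in \eqref{eq:euler} reproduces the bounds at $h$. The limit is thus concave and obeys the same bounds. Letting $X\downarrow k$ and $X\to\infty$ in them places its slopes in $[1-\lambda,1]$.

The integrand in \eqref{eq:euler} is continuous in $\alpha$ and at most $Ce^{-\gamma z'}$. By dominated convergence, the iterates of $G_h$ converge and their limit is jointly continuous. By Dini's theorem the convergence is uniform for $\alpha\in[0,X]$. So the limit solves \eqref{eq:euler}, and $\bar c_h$ is continuous. Positive slopes make $G_h$ strictly increasing, and Lemma \ref{lem:el}(1) makes it analytic in $z$. Part 3 follows from \eqref{eq:euler}. Part 4 follows from \eqref{eq:Gb} and $\rho<1$.
\end{proof}

In the steady state we drop the subscript $h$ and call $\{a=A(0,z,s)\}$ the \emph{kink}.

\begin{lemma}\label{lem:ss} Under Assumption \ref{ass:hh}:
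\begin{enumerate}
\item For each $(a,s)$, at most countably many $z$ lie on the kink. Off the kink, $m$ exists and is continuous. Where $a'>0$,
\begin{equation}\label{eq:m}
m=\frac{G_\alpha}{1+G_\alpha}<1,\qquad G_\alpha=\beta R^2c^{1+\gamma}\,\E[c(\omega')^{-\gamma-1}m(\omega')\mid\omega].
\end{equation}
\item A stationary distribution exists, and every stationary distribution has full support.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first claim holds because $A(0,\cdot,s)$ is analytic and nonconstant. By concavity and dominated convergence, \eqref{eq:m} holds for the left derivatives $m_-$ and for the right derivatives $m_+$. Let $\kappa<\infty$ be the supremum of $\log(m_-/m_+)$ over $X\ne G(0,z,s)$. The next state is almost surely off the kink, so the log ratio of the one-sided derivatives of $G$ is at most $\kappa$. The elasticity of $u/(1+u)$ is $1/(1+u)$, which is at most $\lambda$ when $u/(1+u)\ge1-\lambda$. Hence $\kappa\le\lambda\kappa$, and $\kappa=0$. Continuity follows because derivatives of pointwise convergent concave functions converge wherever the limit is differentiable.

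(2) Lemma \ref{lem:c} gives $a'\le(\beta R)^{1/\gamma}a+\lambda w\eta_se^z$. The chain is Feller and its laws are tight, so a stationary distribution exists. The pair $(z',s')$ has a positive conditional density. The support is therefore $\mathcal A\times\R\times\{1,\dots,S\}$ for a closed set $\mathcal A$, and by continuity $a'(\cdot)$ maps the support into $\mathcal A$. Letting $z\to-\infty$ in the bound on $a'$ shows $\min\mathcal A=0$. By Lemma \ref{lem:c}(3,4), the continuous function $a'(0,\cdot,s)$ takes every value in $[0,\infty)$. So $\mathcal A=[0,\infty)$.
\end{proof}

The last lemma is the main tool. It separates finitely many types from a single equation, using the fact that they reach any given saving levels at different asset levels.

\begin{lemma}\label{lem:sep}
Let $Z$ be an open interval and let $i$ range over a finite set. Let $A_i(\alpha,z)$ and $U_i(\alpha,z)$ be continuous on $[0,\infty)\times\R$ and real analytic in $z$. Suppose that:
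\begin{enumerate}
\item $A_i$ is strictly increasing and unbounded in $\alpha$, and $A_i(0,\cdot)>0$ on $Z$;
\item for each $\alpha$, $e^{-z}A_i(\alpha,z)\to-d_i$ as $z\to+\infty$, where the $d_i$ are distinct;
\item $g_i:(0,\infty)\times Z\to\R$ vanishes where $a\le A_i(0,z)$ and is continuous where $a>A_i(0,z)$;
\item for $\alpha>0$ and $z\in Z$, $g_i(A_i(\alpha,z),z)=0$ if and only if $U_i(\alpha,z)=0$.
\end{enumerate}
If $\sum_ig_i=0$ almost everywhere, then every $U_i$ vanishes identically.
\end{lemma}

\begin{proof}
Discard the indices with $U_i\equiv0$, for which $g_i\equiv0$. Suppose some remain, and let
\[
\alpha_i=\inf\{\alpha>0:U_i(\alpha,\cdot)\not\equiv0\}.
\]
Then $g_i$ vanishes where $a<A_i(\alpha_i,z)$. By condition 2, the analytic functions $A_i(\alpha_i,\cdot)$ are pairwise different, so they take distinct values at some $z_0\in Z$. Let $i$ be the index with the smallest value.

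By continuity, there are $\delta>0$ and an open interval $Z'\subset Z$ such that $A_i(\alpha,z)<A_{i'}(\alpha_{i'},z)$ for all $i'\ne i$, $z\in Z'$ and $\alpha\in(\alpha_i,\alpha_i+\delta)$. The corresponding points $(A_i(\alpha,z),z)$ form an open set. On it, $g_i$ is continuous and every other $g_{i'}$ vanishes, so $g_i$ vanishes too. Thus $U_i=0$ on $(\alpha_i,\alpha_i+\delta)\times Z'$. By analyticity and continuity, $U_i=0$ on $[\alpha_i,\alpha_i+\delta)\times\R$. This contradicts the definition of $\alpha_i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:J}}
\begin{proof}
Put $\bar X=Ra'+k+we^{\rho z}$. Next period's cash on hand $X'$ satisfies $|\log(X'/\bar X)|\le C+\sigma|\nu'|$, and $(1-\lambda)X'\le c(\omega')\le X'$. Hence
\begin{equation}\label{eq:tilt}
c(\omega')^{-\gamma}\big/\E[c(\omega')^{-\gamma}\mid\omega]\le Ce^{\gamma\sigma|\nu'|}.
\end{equation}
Let $\mathcal Q$ be the Markov kernel that weights $\omega'$ by the left side of \eqref{eq:tilt}. The Euler equation holds with equality where $m<1$, so $D=(1-m)\mathcal Q$, with $0\le1-m\le\lambda$. By \eqref{eq:tilt}, $\mathcal Q|z|\le\rho|z|+C$. Therefore $D^j(1+|z|)\le C\lambda^j(1+|z|)$.

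Since $c\ge(1-\lambda)X$, we also have $|B|/c\le C(1+|z|)$. Iterating \eqref{eq:lin} forward gives the unique solution
\[
\J x=\sum_{j\ge0}D^j\Big(\frac mcB^\top p_j-\frac{\hat R_{j+1}}\gamma D1\Big),\qquad \phi_j=\J F^jx,
\]
and the bound on $\J_j$. Under $\mu$, $z$ is Gaussian. Keeping the first $H$ dates therefore approximates $\J$ within $C\lambda^H$ by an operator of rank at most $KH$.

We record two facts for later use. First, \eqref{eq:tilt} and H\"older's inequality give $|Dg|^q\le C_q\E[|g(\omega')|^q\mid\omega]$. By stationarity, $D$ is bounded on $L^q(\mu)$ for $1<q<\infty$. Second, suppose $|g|\le C(1+|z|)$ and $g$ is continuous off the kink. Then $\E[(c^{-\gamma}g)(\alpha,z',s')\mid z,s]$ is continuous in $(\alpha,z)$, by Lemma \ref{lem:ss}(1) and dominated convergence. So $Dg$ is continuous off the kink. The series converges locally uniformly, so every $\phi_j$ is continuous off the kink.
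\end{proof}

\subsection{Proof of Theorem \ref{thm:inj}}
\begin{proof}
By Lemma \ref{lem:c}, there are $\bar a>0$ and an open interval $Z$ such that $A(0,z,s)>\bar a$ for all $z\in Z$ and all $s$. On $O=(0,\bar a)\times Z\times\{1,\dots,S\}$, every household is constrained.

If $B^\top p=0$ on $O$, then $p=0$. Indeed, varying $a$ gives $\hat R=0$. Then $b^\top p=0$ for all $(z,s)$ by analyticity, and $b_2,\dots,b_K$ are independent. This also shows that $\Lambda$ is well defined.

\paragraph{Part 1.} Let $\J x=0$, and define
\[
U_j(\alpha,z,s)=\E\big[c(\alpha,z',s')^{-\gamma}\big(\phi_{j+1}(\alpha,z',s')-\hat R_{j+1}/\gamma\big)\mid z,s\big].
\]
This function is continuous, and is analytic in $z$ by Lemma \ref{lem:el}(1). Equation \eqref{eq:lin} reads
\begin{equation}\label{eq:U}
\phi_j=\frac mcB^\top p_j+\beta R(1-m)c^\gamma\,U_j(a'(\omega),z,s).
\end{equation}
We prove by induction that $p_j=0$ and $U_j\equiv0$ for all $j$.

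\emph{Date $0$.} By continuity and full support, $\phi_0=0$ off the kink. On $O$ we have $\phi_0=B^\top p_0/c$, so $p_0=0$. For $z\in Z$ and $\alpha>0$, evaluate \eqref{eq:U} at $a=A(\alpha,z,s)$, where $m<1$. This gives $U_0(\alpha,z,s)=0$. By analyticity and continuity, $U_0\equiv0$.

\emph{From $U_j\equiv0$ to $p_{j+1}=0$.} Apply Lemma \ref{lem:el}(1) to $U_j(a,\cdot,1)$. For every $a$ and almost every $z$,
\begin{equation}\label{eq:sum}
\sum_sP_{1s}\,c(a,z,s)^{-\gamma}\big(\phi_{j+1}(a,z,s)-\hat R_{j+1}/\gamma\big)=0 .
\end{equation}
By continuity this holds throughout $(0,\bar a)\times Z$. There, $c=X_s:=Ra+\ell(z,s)$ and $\phi_{j+1}=B^\top p_{j+1}/X_s$, so \eqref{eq:sum} becomes
\[
\sum_sP_{1s}\Big[\Big(1-\frac1\gamma\Big)\hat R_{j+1}\,X_s^{-\gamma}+\big(b^\top p_{j+1}-\ell\,\hat R_{j+1}\big)X_s^{-\gamma-1}\Big]=0 .
\]
For fixed $z$, the numbers $\ell(z,s)$ are distinct. By Lemma \ref{lem:el}(2), every coefficient vanishes. Since $\gamma\ne1$, $\hat R_{j+1}=0$. Then $B^\top p_{j+1}=0$ on $O$, so $p_{j+1}=0$.

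\emph{From $p_{j+1}=0$ to $U_{j+1}\equiv0$.} By \eqref{eq:U}, the $s$-th term of \eqref{eq:sum} now equals
\[
g_s(a,z)=P_{1s}\,\beta R\,(1-m(a,z,s))\,U_{j+1}(a'(a,z,s),z,s).
\]
Take $A_s=A(\cdot,\cdot,s)$, $U_s=U_{j+1}(\cdot,\cdot,s)$ and $d_s=\eta_sw/R$. Lemmas \ref{lem:c} and \ref{lem:ss} verify the conditions of Lemma \ref{lem:sep}, which gives $U_{j+1}\equiv0$.

\paragraph{Part 2.} Take any finitely supported sequence $\delta_j$ with $\delta_{-1}=\delta_0=0$. Set $p_j=(\delta_j-\delta_{j-1},\delta_j,0,\dots,0)$, so that $B^\top p_j=\delta_jX-\delta_{j-1}Ra$. We claim that $\phi_j=\delta_j-\delta_{j-1}Rma/c$, which is bounded, solves \eqref{eq:lin}. With $\gamma=1$, \eqref{eq:m} gives $D(Rma/c)=ma'/c$. Also $D1=1-m$. The right side of \eqref{eq:lin} is thus
\[
\frac mc(\delta_jX-\delta_{j-1}Ra)+\delta_j\Big(1-m-\frac{ma'}c\Big)=\delta_j-\delta_{j-1}\frac{Rma}c,
\]
because $X-a'=c$. This proves the claim, and $\J x=\phi_0=0$.
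\end{proof}

\subsection{Proof of Corollary \ref{cor:var}}
\begin{proof}
Apply $\J$ to $\x_t=F\x_{t-1}+\I\epsilon_t$ and use Theorem \ref{thm:inj}(1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}
\begin{proof}
\textbf{Part 1.} Let $\Gamma=\J^*\J$, $\hat\Gamma=M^{-1}\sum_ij(\omega_{it})\otimes j(\omega_{it})$, $\zeta=M^{-1}\sum_ij(\omega_{it})v_{it}$ and $\kappa=M^{-1/4}$. Since $\E\|j\|^4<\infty$, both $\|\zeta\|$ and the Hilbert--Schmidt norm of $\hat\Gamma-\Gamma$ are $O_p(M^{-1/2})$. From \eqref{eq:ridge} and the resolvent identity,
\[
\hat\x_t-\x_t=(\hat\Gamma+\kappa)^{-1}\zeta-\kappa(\Gamma+\kappa)^{-1}\x_t-(\hat\Gamma+\kappa)^{-1}(\Gamma-\hat\Gamma)\,\kappa(\Gamma+\kappa)^{-1}\x_t .
\]
The first and third terms are $O_p(M^{-1/4})$. The second tends to zero by the spectral theorem, because $\Gamma$ is injective. Hence $[\hat\x_t-F\hat\x_{t-1}]_t\to\I[\epsilon_2,\dots,\epsilon_T]$. With spanning shocks, the limit has rank $r$ and range $\spn\I$. The leading $r$-dimensional singular subspace is continuous at such an operator.

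\paragraph{Part 2.} Let $V\cong\R^{r+1}$ be the space of paths of the first input supported on dates $0,\dots,r$. Draw the columns of $\I$ independently from the standard normal law on $V$. Let the shocks be standard normal and the process stationary. Put $u_t=\I\epsilon_t$.

The joint law of $(\I,u_2,\dots,u_T)$ is invariant under rotations of $V$. Given $u_2,\dots,u_T$, the line normal to $\spn\I$ is therefore uniformly distributed in their orthogonal complement. That complement has dimension $r+2-T\ge2$, so the conditional law of $\spn\I$ has no atoms.

Almost surely, the first column of $\I$ has a nonzero last entry, so its images under $F^0,\dots,F^r$ span $V$. Given $(\I,u_2,\dots,u_T)$, the vector $\x_1=\sum_jF^j\I\epsilon_{1-j}$ then has a positive density on $V$. By Bayes' rule, the law of $\spn\I$ given $(\x_1,\dots,\x_T)$ still has no atoms.

Let $\I'$ be an independent draw from the conditional law of $\I$ given $(\x_1,\dots,\x_T)$. The data depend on $\I$ only through these paths, so $(\I',\text{data})$ has the same law as $(\I,\text{data})$. A consistent estimator would converge in probability to both $\spn\I$ and $\spn\I'$. These differ almost surely, a contradiction.

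\paragraph{Part 3.} Given the sampled states, the data are Gaussian with covariance $\tau W+\sigma_v^2I$, where $W$ does not depend on $\tau$. Let $\chi_1\ge\chi_2\ge\dots$ be the eigenvalues of $\tau W$. For any $N$, the conditional information is
\[
\frac12\sum_i\Big(\frac{\chi_i}{\chi_i+\sigma_v^2}\Big)^2\le\frac N2+\frac1{2\sigma_v^2}\sum_{i>N}\chi_i .
\]
The last sum is at most the mean squared distance of the signal from any $N$-dimensional subspace.

Take $H\ge T$. The shocks $\epsilon_2,\dots,\epsilon_T$ and the first $H$ dates of $\x_1$ move the signal within a subspace of dimension at most $N=r(T-1)+KH$. The entries of $\x_1$ have bounded variances. By Proposition \ref{prop:J}, its later dates contribute an expected squared norm of at most
\[
CM\sum_{t\le T}\lambda^{2(H-t)}\le CM\lambda^{2(H-T)} .
\]
Choose $H=T+\lceil\log M/(2\log(1/\lambda))\rceil$ and average over the states, whose law does not depend on $\tau$.
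\end{proof}

\subsection{Proof of Theorem \ref{thm:rootM}}
\begin{proof}
\textbf{Step 1: moments.} Since $\Lambda\J x=p_0$ and $\Lambda\J Fx=p_1$, equation \eqref{eq:lin} says $\D_0\J x=\D_1\J Fx$. For $x=Lu$ we have $p_0=0$ and $Fx=u$, so $\J Lu=\D_1\J u$. Thus
\[
\D_1Y_t-\D_0Y_{t-1}=\D_1\J(\x_t-F\x_{t-1})=\J L\I\epsilon_t,
\]
which is \eqref{eq:res}. It follows that $\E q_{it}=\K_n\I(\theta_0)\epsilon_t$.

The function $B/c$ has moments of all orders, and $D$ is bounded on $L^{4/3}(\mu)$. So $\D_0$ and $\D_1$ are bounded on $L^{4/3}(\mu)$, and $\D_0^*\psi,\D_1^*\psi\in L^4(\mu)$. Also $Y_t\in L^4(\mu)$. Hence $\Omega$ is finite, and $\sqrt M(\hat q-\E\hat q)\to N(0,\Omega)$ in distribution.

\paragraph{Step 2: finitely many moments suffice.} By Theorem \ref{thm:inj}, $\J L$ is injective, so $\bigcap_n\ker\K_n=\{0\}$. The kernels decrease with $n$. Therefore:
\begin{equation}\label{eq:fd}
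\text{on any finite-dimensional subspace of $\mathcal X$, $\K_n$ is injective for all large $n$.}
\end{equation}
We claim that three conditions hold for all large $n$.

\emph{(i) $\K_n\I(\theta)$ has rank $r$ on $\Theta$.} Otherwise $\K_n\I(\theta_n)e_n=0$ along a subsequence, with $|e_n|=1$ and $(\theta_n,e_n)\to(\bar\theta,e)$. Then $\K_j\I(\bar\theta)e=0$ for every $j$. So $\I(\bar\theta)e=0$, a contradiction.

\emph{(ii) $\spn\K_n\I(\theta)=\spn\K_n\I(\theta_0)$ only if $\theta=\theta_0$.} Otherwise equality holds along a subsequence at points $\theta_n\ne\theta_0$, with $\theta_n\to\bar\theta$ and $(\theta_n-\theta_0)/|\theta_n-\theta_0|\to h$. Let $\Pi_j$ project onto the orthogonal complement of $\spn\K_j\I(\theta_0)$. For $n\ge j$ we have $\Pi_j\K_j\I(\theta_n)=0$. If $\bar\theta\ne\theta_0$, then $\Pi_j\K_j\I(\bar\theta)=0$ for every $j$. If $\bar\theta=\theta_0$, then $\Pi_j\K_j\partial_h\I(\theta_0)=0$ for every $j$. By \eqref{eq:fd}, each case contradicts Assumption \ref{ass:id}.

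\emph{(iii) $\Phi$ has full column rank.} Take $n$ so large that $\K_n$ is injective on the span of the columns of $\I(\theta_0)$ and of its partial derivatives. If $\Phi(h,\delta)=0$, then $\partial_h\I(\theta_0)\epsilon_t+\I(\theta_0)\delta_t=0$ for each $t$. The shocks are spanning, so $h=0$ by Assumption \ref{ass:id}. Then $\delta=0$.

\paragraph{Step 3: the limit law.} After minimizing over $e$, the criterion is $\sum_t\operatorname{dist}(\hat q_t,\spn\K_n\I(\theta))^2$. By (i), it converges uniformly in probability to a continuous function of $\theta$. By (ii) and spanning, that function vanishes only at $\theta_0$. So $\hat\theta$ is consistent, and by (i) so is $\hat\epsilon$. The first-order conditions and (iii) give
\[
\sqrt M\begin{pmatrix}\hat\theta-\theta_0\\\hat\epsilon-\epsilon\end{pmatrix}=(\Phi^\top\Phi)^{-1}\Phi^\top\sqrt M(\hat q-\E\hat q)+o_p(1),
\]
which yields the stated law.

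Finally, let the errors be Gaussian, and hold $\x_1$ and $\epsilon$ fixed. The Kullback--Leibler divergence between $\theta_0$ and $\theta=\theta_0+h/\sqrt M$ is $(M/2\sigma_v^2)\sum_t\|Y_t(\theta)-Y_t(\theta_0)\|^2_{L^2(\mu)}\le C|h|^2$. Le Cam's two-point bound rules out a faster rate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}
\begin{proof}
\textbf{Sufficiency.} Under the stated relations, multiplying cash on hand, consumption and saving at each node $h$ by $n_h$ maps \eqref{eq:euler} for the first tree into \eqref{eq:euler} for the second. It also preserves the terminal rule $\bar c=X$. The finite-horizon consumption functions therefore agree at the root, and so do their limits.

\paragraph{Necessity.} Say that nodes $h$ and $\tilde h$ are \emph{matched with unit $n$} if
\[
\tilde G_{\tilde h}(n\alpha,z,s)=nG_h(\alpha,z,s)\quad\text{for all }\alpha,z,s.
\]

\emph{The root.} For each $s$, there is an open set of small $a$ and low $z$ on which households are constrained in both trees. There $R_oa+\ell_o=\tilde R_oa+\tilde\ell_o$, so $R_o=\tilde R_o$ and $w_o=\tilde w_o$. For low $z$ and $\alpha>0$, the household with $a=A_o(\alpha,z,s)$ saves $\alpha$ in both trees. Its consumption equals both $G_o(\alpha,z,s)$ and $\tilde G_o(\alpha,z,s)$. By analyticity and continuity, the roots are matched with unit $1$.

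Now suppose $h$ and $\tilde h$ are matched with unit $n$. We pair their children, verify the stated relations, and show that paired children are matched.

\emph{Pairing the children.} By Lemma \ref{lem:el}(1) and continuity, for all $a,z,s$,
\begin{equation}\label{eq:tree}
\sum_{h',s'}\pi_{h'}P_{h'}(s,s')R_{h'}\,c_{h'}(a,z,s')^{-\gamma}
=n^\gamma\sum_{\tilde h',s'}\tilde\pi_{\tilde h'}\tilde P_{\tilde h'}(s,s')\tilde R_{\tilde h'}\,\tilde c_{\tilde h'}(na,z,s')^{-\gamma}.
\end{equation}
There are finitely many children. So there is an open interval $Z$ such that all these households are constrained when $z\in Z$ and $a$ is small. There \eqref{eq:tree} reads
\[
\sum\pi PR^{1-\gamma}\Big(a+\frac{k+w\eta_{s'}e^z}{R}\Big)^{-\gamma}
=\sum\tilde\pi\tilde P\tilde R^{1-\gamma}\Big(a+\frac{k+\tilde w\eta_{s'}e^z}{n\tilde R}\Big)^{-\gamma}.
\]
Each shift of $a$ is an affine function of $e^z$. On each side the slopes are distinct, by Assumption \ref{ass:tree}(2). Choose $z\in Z$ at which different affine functions in this finite family take different values. By Lemma \ref{lem:el}(2), the two sides contain the same affine functions with the same weights.

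On each side, the largest slope belongs to the largest $\eta_{s'}$ and to the child with the largest ratio of wage to return. These two children therefore satisfy $w/R=\tilde w/(n\tilde R)$ and $k/R=k/(n\tilde R)$, so all $S$ of their affine functions coincide. Remove them and repeat. This gives a bijection between the children, and we use the same label for paired nodes.

Set $n_{h'}=n\tilde R_{h'}/R_{h'}$. Then $\tilde w_{h'}=n_{h'}w_{h'}$ and $k=n_{h'}k$. Equality of weights gives $\pi P(s,s')R^{1-\gamma}=\tilde\pi\tilde P(s,s')\tilde R^{1-\gamma}$ for all $s,s'$. Summing over $s'$ gives $\tilde\pi_{h'}=(n_{h'}/n)^{\gamma-1}\pi_{h'}$, and then $\tilde P_{h'}=P_{h'}$.

\emph{Matching the children.} Define
\[
\hat c_{h'}(a,z,s')=\tilde c_{h'}(na,z,s')/n_{h'},\qquad \hat G_{h'}(\alpha,z,s')=\tilde G_{h'}(n_{h'}\alpha,z,s')/n_{h'} .
\]
Then $\hat c_{h'}$ is given by the first formula in \eqref{eq:euler}, with $\hat G_{h'}$ in place of $G_{h'}$ and the same cash on hand $R_{h'}a+\ell_{h'}$. For $s=1$, equation \eqref{eq:tree} becomes $\sum_ig_i=0$, where $i=(h',s')$ and
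\[
g_i=\pi_{h'}P_{h'}(1,s')R_{h'}\big(c_{h'}^{-\gamma}-\hat c_{h'}^{-\gamma}\big)(\cdot,\cdot,s').
\]
Let $U_i=(G_{h'}-\hat G_{h'})(\cdot,\cdot,s')$. Shrink $Z$ so that each analytic function $U_i(0,\cdot)$ has constant sign or vanishes on $Z$. Construct $A_i$ as in the definition of $A_{h'}$, using whichever of $G_{h'}$ and $\hat G_{h'}$ is smaller at $\alpha=0$ on $Z$ for status $s'$.

If $a\le A_i(0,z)$, both households are constrained and $g_i=0$. If $a=A_i(\alpha,z)$ with $\alpha>0$, one of them saves $\alpha$, and the other does so if and only if $U_i(\alpha,z)=0$. The limits $d_i=\eta_{s'}w_{h'}/R_{h'}$ are distinct. Lemma \ref{lem:sep} gives $U_i\equiv0$ for all $i$. So each pair of children is matched with unit $n_{h'}$, and induction on the depth completes the proof of necessity.

\paragraph{The two cases.} If $k>0$, then $k=n_hk$ forces $n_h=1$. If siblings share a return in both trees, then $n_{h'}/n_h$ is common to siblings. Probabilities sum to one, so $(n_{h'}/n_h)^{\gamma-1}=1$. For $\gamma\ne1$ this again forces $n_h=1$ at every node.
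\end{proof}

\section*{References}
\begin{description}\small
\item Ablay, M., M. Xu, and E. Wang (2026): ``When Does $N$ Buy Precision? Heterogeneous Responses to Aggregate Shocks in Micro Panels,'' arXiv:2611.00677.
\item Andersen, T. G., N. Fusari, and V. Todorov (2015): ``Parametric Inference and Dynamic State Recovery from Option Panels,'' \emph{Econometrica}, 83.
\item Auclert, A., B. Bard\'oczy, M. Rognlie, and L. Straub (2021): ``Using the Sequence-Space Jacobian to Solve and Estimate Heterogeneous-Agent Models,'' \emph{Econometrica}, 89.
\item Bayer, C., B. Born, and R. Luetticke (2024): ``Shocks, Frictions, and Inequality in US Business Cycles,'' \emph{American Economic Review}, 114.
\item Campbell, J. Y. (1987): ``Does Saving Anticipate Declining Labor Income? An Alternative Test of the Permanent Income Hypothesis,'' \emph{Econometrica}, 55.
\item Carroll, C. D. (2006): ``The Method of Endogenous Gridpoints for Solving Dynamic Stochastic Optimization Problems,'' \emph{Economics Letters}, 91.
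\item Carroll, C. D., and M. S. Kimball (1996): ``On the Concavity of the Consumption Function,'' \emph{Econometrica}, 64.
\item Chamberlain, G. (1984): ``Panel Data,'' in \emph{Handbook of Econometrics}, vol.~2.
\item Fern\'andez-Villaverde, J., J. F. Rubio-Ram\'irez, T. J. Sargent, and M. W. Watson (2007): ``ABCs (and Ds) of Understanding VARs,'' \emph{American Economic Review}, 97.
\item Hahn, J., G. Kuersteiner, and M. Mazzocco (2020): ``Estimation with Aggregate Shocks,'' \emph{Review of Economic Studies}, 87.
\item Hansen, L. P., and T. J. Sargent (1980): ``Formulating and Estimating Dynamic Linear Rational Expectations Models,'' \emph{Journal of Economic Dynamics and Control}, 2.
\item Hansen, L. P., and K. J. Singleton (1982): ``Generalized Instrumental Variables Estimation of Nonlinear Rational Expectations Models,'' \emph{Econometrica}, 50.
\item Iao, M. C., and Y. J. Selvakumar (2024): ``Estimating HANK with Micro Data,'' arXiv:2402.11379.
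\item Krusell, P., and A. A. Smith (1998): ``Income and Wealth Heterogeneity in the Macroeconomy,'' \emph{Journal of Political Economy}, 106.
\item Kubler, F., and H. Polemarchakis (2017): ``The Identification of Beliefs from Asset Demand,'' \emph{Econometrica}, 85.
\item Liu, L., and M. Plagborg-M{\o}ller (2023): ``Full-Information Estimation of Heterogeneous Agent Models Using Macro and Micro Data,'' \emph{Quantitative Economics}, 14.
\item Liu, L., M. Plagborg-M{\o}ller, and N. M. P. Tan (2026): ``Limited-Information Estimation of Heterogeneous Agent Models,'' arXiv:2608.13953.
\item Newey, W. K., and J. L. Powell (2003): ``Instrumental Variable Estimation of Nonparametric Models,'' \emph{Econometrica}, 71.
\item Werning, I. (2015): ``Incomplete Markets and Aggregate Demand,'' NBER Working Paper 21448.
\end{description}

\end{document}
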